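# EFFICIENT ESTIMATION OF DISTRIBUTIONAL POLICY EFFECTS FOR ALMOST EVERY ALIGNMENT OF DESIGN AND MECHANISM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the worst case over a Hölder class, a counterfactual distribution can be estimated at rate $\sqrt n$ only if smoothness grows with the number $d$ of covariates. This paper shows that the worst case is exceptional. Suppose that the covariates are bounded and exogenous, the policy has a bounded density ratio, and the conditional distribution function of the outcome is Hölder of some order $\beta>0$. Compose the structural function with any $C^\infty$ finite-dimensional family of maps that can move each covariate value in every direction. One reweighting estimator, which uses neither $\beta$ nor the family, is then $\sqrt n$-consistent and efficient for the whole counterfactual distribution function at almost every parameter value. The exceptional set is empty if $\beta>d/2$, and otherwise has Hausdorff codimension at least $\beta$. If the conditional probabilities of all events are uniformly $\beta$-Hölder, the codimension is at least $2\beta$. For translations and $\beta<d/2$, no estimator can guarantee more.

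JEL Classification: C14, C21

Keywords: *Counterfactual Distribution, Curse of Dimensionality, Balancing Weights, Semiparametric Efficiency, Hausdorff Dimension*

## 1 Introduction

In this paper, we ask how often the curse of dimensionality prevents estimation of a distributional policy effect at the parametric rate. The framework is that of Rothe (2010). An outcome is generated by

$$Y=m(X,\varepsilon),\tag{1.1}$$

with $d$ covariates $X$ and unrestricted heterogeneity $\varepsilon$. A policy replaces $X$ by $X^*$, and the target is the distribution of $Y^*=m(X^*,\varepsilon)$. Problems of this form arise in policy analysis (Stock 1989) and in wage decompositions (DiNardo, Fortin, and Lemieux 1996).

Rothe proves a $\sqrt n$ limit theorem for every $d$, and concludes that his estimator escapes the curse of dimensionality. The dimension returns in the assumptions, which require more than $d$ derivatives of the conditional distribution function and of both covariate densities. In the worst case some such condition is unavoidable (Ritov and Bickel 1990; Robins and Ritov 1997). For the closely related mean of an outcome missing at random, let the regression and the propensity score have Hölder orders $\beta$ and $\beta'$. Then $\beta+\beta'\ge d/2$ is necessary for the $\sqrt n$ rate (Robins, Tchetgen Tchetgen, Li, and van der Vaart 2009), and $\beta+\beta'>d/2$ suffices for efficiency (Liu, Mukherjee, Newey, and Robins 2017).

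The examples behind these lower bounds make the *design*, meaning the law of $(X,X^*)$, oscillate in step with the *mechanism*, meaning the conditional law of the outcome. Counterfactual analysis treats the two as separate objects, since a policy changes one and leaves the other alone. We therefore study what happens when they are moved relative to each other. Consider

$$Y=m(\varphi(a,X),\varepsilon),\qquad a\in A\subset\mathbb R^p,\tag{1.2}$$

where $\varphi$ is any $C^\infty$ map whose derivative in $a$ has rank $d$. The leading example is $\varphi(a,x)=x+a$. The researcher knows none of $m$, $\varphi$ and $a$.

We assume that the covariates are bounded and exogenous, that the density ratio of $X^*$ to $X$ is bounded, and that the conditional distribution function is $\beta$-Hölder for some $\beta>0$. The design need not be smooth or have a Lebesgue density. Our main result is that a single estimator has the efficient Gaussian limit found by Rothe for almost every $a$, in every such family. Thus an arbitrarily small amount of smoothness suffices in any dimension.

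We also determine how large the set of exceptions can be. Suppose that the conditional probabilities of all events are uniformly $\beta$-Hölder, with $\beta<d/2$. For translations,

$$\inf_{\text{estimators}}\ \sup_{\text{designs, mechanisms}}\ \dim_H\{a:\text{the estimator is not }\sqrt n\text{-consistent at }a\}=d-2\beta.\tag{1.3}$$

The classical threshold $\beta=d/2$ is the point at which this dimension reaches zero.

A further result concerns finite samples. For periodic Hölder mechanisms and a uniformly distributed translation, a second estimator has mean squared error $O(d/n)$ at each point of the distribution function. In that setting, half a *logarithmic* derivative is the exact smoothness threshold for the parametric rate.

Averaging over $a$ does not produce these results by itself. If design and mechanism share a wave of frequency $\omega$ that is too fine for a kernel smoother to resolve, the smoother misses a term proportional to $\cos(2\pi\omega\cdot a)$, and this cosine is not small for most $a$. Our weights remove such terms at all scales. We view the bias as a linear operator that sends the mechanism to a function of $a$, and choose weights that make its operator norm small. The cost of doing so grows only with the logarithm of the resolution.

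Other routes to the $\sqrt n$ rate use a parametric first stage (Chernozhukov, Fernández-Val, and Melly 2013), sparsity (Bradic, Chernozhukov, Newey, and Zhu 2019), or higher-order bias corrections under dimension-dependent smoothness (Liu et al. 2017; Zhang, Liu, and Zhang 2026). Ritov, Bickel, Gamst, and Kleijn (2014) exhibit parameter values at which natural Bayes procedures fail, and leave open whether such values are exceptional. For a *known* prior on the regression, small average bias follows from kernel balancing (Kallus 2020). That argument does not apply here, because the prior induced by (1.2) involves the unknown $m$ and $\varphi$. We know of no earlier result of the form (1.3).

Several ingredients are borrowed. Perturbing a mechanism by a random transformation is the approach of Besserve, Shajarisales, Schölkopf, and Janzing (2018) to the independence of cause and mechanism. Trading the dispersion of weights against imbalance goes back to Zubizarreta (2015) and Athey, Imbens, and Wager (2018). Comparing such weights with the true density ratio is a device used by Hirshberg and Wager (2021). Random translations are standard in numerical integration (Cranley and Patterson 1976). Our treatment of exceptional sets is in the tradition of Beurling (1940), and the lower bound in (1.3) builds on the random sign mixtures of Robins et al. (2009).

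Section 2 describes the model and the estimator. Section 3 contains the main results, and Section 4 applies them to quantiles, inequality and stochastic dominance. Section 5 gives finite sample bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Modelling Framework and Estimation Approach

### 2.1 Model

The vectors $X$ and $X^*$ take values in $\mathcal X=[0,1]^d$ and have laws $P$ and $P^*$. They may be dependent. This covers Rothe's independent implementation with equal sample sizes, and deterministic policies $X^*=\pi(X)$. The measurable function $m(z,\varepsilon)$ is defined for $z\in\mathbb R^d$, and we write

$$G(B|z)=\Pr(m(z,\varepsilon)\in B),\qquad G(y|z)=G((-\infty,y]\,|\,z).$$

A *smooth family* is a $C^\infty$ map $\varphi:A\times\mathbb R^d\to\mathbb R^d$, with $A\subset\mathbb R^p$ open, such that $\partial_a\varphi$ has rank $d$ on $A\times\mathcal X$. Translations and affine maps are examples. Under the parameter $a$,

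$$Y=m(\varphi(a,X),\varepsilon),\qquad Y^*=m(\varphi(a,X^*),\varepsilon).$$

The law of $(X,X^*,\varepsilon)$ does not depend on $a$. One may think of $a$ as an unobserved aggregate state, common to all individuals, that determines how measured covariates enter their decisions. Model (1.1) is the member $a=0$ of its own translation family.

### 2.2 Objects of Interest

Let $F_a^*$ and $F_a$ be the distribution functions of $Y^*$ and $Y$, and put $\mathbf F_a=(F_a^*,F_a)$. We want to estimate $\mathbf F_a$ and functionals of it, such as $F_a^*-F_a$ or a difference of quantiles. The parameter $a$ is generally not identified, and we do not estimate it.

### 2.3 Identification

**Assumption 1.** *(i) $\varepsilon$ is independent of $(X,X^*)$. (ii) $P^*$ has a density $r$ with respect to $P$, and $r\le\kappa<\infty$.*

Write $G_a(y|x)=G(y|\varphi(a,x))$. Conditioning on $(X,X^*)$ gives the following version of Rothe's identification result.

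**Proposition 1.** *Under Assumption 1, $\Pr(Y\le y|X,X^*)=G_a(y|X)$ and $F_a^*(y)=\mathbb E\,G_a(y|X^*)=\mathbb E[r(X)\mathbb I\{Y\le y\}]$.*

### 2.4 Estimation

We estimate $F_a$ by the empirical distribution function $\hat F$, and $F_a^*$ by a reweighted version of it. *Weights* are vectors $w$ with $w_i\ge0$ and $\sum_iw_i=1$. Their imbalance is the signed measure

$$\nu_w=\sum_{i=1}^nw_i\delta_{X_i}-\frac1n\sum_{i=1}^n\delta_{X_i^*}.$$

We write $\nu(f)=\int f\,d\nu$, also for matrix-valued $f$, and $\|\cdot\|$ for the spectral norm.

Imbalance is measured in two ways. With $e_\omega(x)=\exp(\mathrm i\pi\omega\cdot x)$, imbalance at coarse scales is measured by

$$S(\nu)^2=\sum_{\omega\in\mathbb Z^d}(1+|\omega|)^{-d-3}|\nu(e_\omega)|^2.$$

For fine scales we use a fixed dictionary of matrix-valued functions. For integers $p\ge d$ and $k\ge1$, let $\Phi_{p,k}$ be the set of maps $\mathbb R^{p+d}\to\mathbb R^d$ whose components are real trigonometric polynomials of period 2 and degree at most $k$ in each variable, with coefficients in $2^{-k}\mathbb Z\cap[-2^k,2^k]$.

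Each $\phi\in\Phi_{p,k}$ defines matrices $T(x)$, $x\in\mathcal X$. Rows are indexed by the points $a\in2^{-k}\mathbb Z^p\cap[0,1)^p$, and columns by the half-open dyadic cubes $Q\subset[-k,k)^d$ of side $2^{-k}$. Set

$$T(x)_{a,Q}=\mathbb I\{\phi(a,x)\in Q\},\qquad Z(x)=\frac{T(x)}{\max\{1,\sup_{x'\in\mathcal X}\|T(x')\|\}},\qquad \ell(Z)=(3k)^{p+d+1}.$$

The dictionary has one entry $Z$ for each triple $(p,k,\phi)$. Define $D(\nu)=\sup_Z\|\nu(Z)\|/\sqrt{\ell(Z)}$.

Let $\gamma=1/(4d+8)$. For $n\ge3$, let $\hat w$ be the weights that minimize the strictly convex criterion

$$J(w)=n\sum_{i=1}^nw_i^2+n^{1+\gamma}S(\nu_w)^2+\frac n{(\log n)^2}D(\nu_w)^2.\tag{2.1}$$

Our estimator is

$$\hat F^*(y)=\sum_{i=1}^n\hat w_i\,\mathbb I\{Y_i\le y\}.\tag{2.2}$$

We use (2.2) when $n$ belongs to $\mathcal N=\{\lceil e^{\sqrt k}\rceil:k\ge1\}$. For other $n$ we apply it to the first $n'$ observations, where $n'$ is the largest element of $\mathcal N$ below $n$. This discards a vanishing fraction of the sample and permits a summation over sample sizes in the proof. Put $\hat{\mathbf F}=(\hat F^*,\hat F)$.

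The estimate is a proper distribution function. Its weights depend on the covariates alone and involve no unknown constants. The dictionary is very large, however, and we make no claim that (2.1) can be solved quickly.

## 3 Asymptotic Properties

### 3.1 Assumptions and Preliminaries

The $C^\beta$ norm bounds the derivatives of order up to $\lceil\beta\rceil-1$, and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of highest order. We write $\dim_H$ for Hausdorff dimension and $\Rightarrow$ for weak convergence.

**Assumption 2.** *The observations $W_i=(Y_i,X_i,X_i^*)$, $i=1,\dots,n$, are i.i.d.*

**Assumption 3.** *For some $\beta>0$, the $C^\beta$ norm of $G(y|\cdot)$ on each bounded cube is bounded uniformly in $y$.*

Some statements use a stronger version. The two versions coincide for outcomes with finitely many values.

**Assumption 3′.** *For some $\beta>0$, the $C^\beta$ norm of $G(B|\cdot)$ on each bounded cube is bounded uniformly over Borel sets $B$.*

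The first preliminary result says that the two penalties in (2.1) cost nothing asymptotically.

**Proposition 2.** *Under Assumptions 1 and 2:*

*(i) $\mathbb EJ(\hat w)\le\mathbb Er(X)^2+o(1)$, where the $o(1)$ term depends only on $n$, $d$ and $\kappa$.*

*(ii) $\mathbb E\,n^{-1}\sum_i(n\hat w_i-r(X_i))^2\to0$.*

The second is a deterministic bound on the conditional bias

$$B_w(y,a)=\int G_a(y|x)\,\nu_w(dx).$$

Call a probability measure *$s$-dimensional* if, for some constant $C$, it gives every ball of radius $\rho$ mass at most $C\rho^s$.

**Proposition 3.** *Let Assumption 3 hold, let $\varphi$ be a smooth family, and let $\mu$ be an $s$-dimensional measure on a closed cube in $A$, with $0\le s\le p$. There are $C,\delta>0$ such that the following hold for all $n\ge3$, all covariate values and all weights $w$.*

*(i) If $s>p-2\beta$, then $\sup_y\int nB_w(y,a)^2\mu(da)\le Cn^{-\delta}J(w)$.*

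*(ii) If $s>p-\beta$, or if $s>p-2\beta$ and Assumption 3′ holds, then $\int\sup_ynB_w(y,a)^2\mu(da)\le Cn^{-\delta}J(w)$.*

*The constants depend on $G$ only through $\beta$ and the Hölder bounds.*

### 3.2 Main Result

Define $\psi_a=(\psi_{a1},\psi_{a2})$ by

$$\begin{aligned}\psi_{a1}(y,W)&=G_a(y|X^*)-F_a^*(y)+r(X)\big(\mathbb I\{Y\le y\}-G_a(y|X)\big),\\ \psi_{a2}(y,W)&=\mathbb I\{Y\le y\}-F_a(y).\end{aligned}$$

This is the influence function in Theorem 1 of Rothe (2010). It is the efficient one in the nonparametric model. Indeed, scores have the form $s_1(X,X^*)+s_2(Y,X)$ with $\mathbb Es_1=0$ and $\mathbb E[s_2|X]=0$. The derivative of $F_a^*(y)$ along such a score is

$$\mathbb E[G_a(y|X^*)s_1]+\mathbb E[r(X)\mathbb I\{Y\le y\}s_2]=\mathbb E[\psi_{a1}(s_1+s_2)],$$

and $\psi_{a1}$ is itself a score of this form.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\varphi$ be a smooth family with $p$ parameters. There is a Borel set $E\subset A$ of Lebesgue measure zero such that, for every $a\in A\setminus E$,*

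$$\sup_y\Big|\sqrt n\big(\hat F^*(y)-F_a^*(y)\big)-\frac1{\sqrt n}\sum_{i=1}^n\psi_{a1}(y,W_i)\Big|=o_p(1).\tag{3.1}$$

*For these $a$, $\sqrt n(\hat{\mathbf F}-\mathbf F_a)\Rightarrow\mathbb F_a$ in $\ell^\infty(\mathbb R)^2$, where $\mathbb F_a$ is the centred Gaussian process with the covariance function of $\psi_a$. Moreover:*

*(i) If $\beta\le d/2$, then $\dim_HE\le p-\beta$.*

*(ii) If $\beta\le d/2$ and Assumption 3′ holds, then $\dim_HE\le p-2\beta$. Assumption 3 suffices for this bound if the expansion (3.1) is required at one fixed $y$ only.*

*(iii) If $\beta>d/2$, then $E$ is empty.*

*(iv) If $\mu$ has a bounded density with compact support in $A$, then*

$$\int\mathbb E_a\sup_y|\hat F^*(y)-F_a^*(y)|^2\,\mu(da)\le C/n,$$

*where $C$ depends only on $\varphi$, $\mu$, $\kappa$, $\beta$ and the Hölder bounds.*

The estimator is fixed first. The mechanism, the design and the family are then arbitrary, and the set $E$ depends on all three. Part (iv) shows that, after averaging over $a$, the rate is uniform over Hölder balls and over all designs with $r\le\kappa$.

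The next theorem shows that the bound in (ii) cannot be improved by any estimator. Together the two theorems give (1.3).

**Theorem 2.** *Let $0<\beta<d/2$ and $\varphi(a,x)=x+a$. For every sequence of estimators $\hat\theta_n$ there is a model satisfying Assumptions 1, 2 and 3′ for which*

$$\dim_H\big\{a\in[0,1]^d:\sqrt n(\hat\theta_n-F_a^*(0))\text{ is not bounded in probability under }a\big\}\ge d-2\beta.$$

*In this model $Y\in\{0,1\}$, $X$ is uniform on $\mathcal X$, and $X^*$ is independent of $X$ with a continuous density between $3/4$ and $5/4$.*

### 3.3 Inference

The limit law can be estimated by half-sampling, with no estimate of $G_a$ or $r$. Assign each observation to one of two groups by an independent fair coin, and let $\hat{\mathbf F}^+$ and $\hat{\mathbf F}^-$ be the estimates from the two groups.

**Theorem 3.** *In the setting of Theorem 1, let $a\notin E$. Let $\Gamma$ take values in $\ell^\infty(\mathcal T)$ for some set $\mathcal T$. Suppose that it is Hadamard differentiable at $\mathbf F_a$, with derivative $\Gamma'$, tangentially to a closed subspace that contains $\mathbb F_a$ almost surely. Then*

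$$\sqrt n\big(\Gamma(\hat{\mathbf F})-\Gamma(\mathbf F_a)\big)\Rightarrow\Gamma'(\mathbb F_a),\qquad \frac{\sqrt n}2\big(\Gamma(\hat{\mathbf F}^+)-\Gamma(\hat{\mathbf F}^-)\big)\Rightarrow\Gamma'(\mathbb F_a),$$

*where the second convergence holds conditionally on the data, in probability.*

## 4 Application to Objects of Interest

The set $E$ does not depend on the functional, so the usual applications hold simultaneously outside it.

For outcomes in $[0,\bar y]$, let $\mathcal D_j$ denote $(j-1)$-fold integration from zero. Dominance of order $j$ is the hypothesis that $\mathcal D_j(F_a^*-F_a)\le0$ on $[0,\bar y]$. As in Barrett and Donald (2003) and Rothe (2010), we use the statistic $\sqrt n\sup\mathcal D_j(\hat F^*-\hat F)$. Its critical value is the conditional $1-\alpha$ quantile of the supremum of the half-sampling process for $\Gamma(F^*,F)=\mathcal D_j(F^*-F)$.

**Proposition 4.** *In the setting of Theorem 1, let $a\notin E$.*

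*(i) (Quantiles.) Let $0<\tau_0<\tau_1<1$. Suppose that each of $F_a^*$ and $F_a$ has a positive continuous density on a neighbourhood of the interval between its $\tau_0$- and $\tau_1$-quantiles. Then Theorem 3 applies to the quantile policy effect on $[\tau_0,\tau_1]$.*

*(ii) (Inequality.) If $Y$ and $Y^*$ lie in $[0,\bar y]$ and have positive means, then Theorem 3 applies to the difference of their Gini coefficients.*

*(iii) (Stochastic dominance.) Suppose that $Y$ and $Y^*$ lie in $[0,\bar y]$, and that the distribution function of $\sup\mathcal D_j(\mathbb F_{a1}-\mathbb F_{a2})$ is continuous and strictly increasing at its $1-\alpha$ quantile. Then the test rejects with limiting probability at most $\alpha$ if dominance holds, and with probability tending to one otherwise.*

## 5 Finite Sample Properties

The constants in Section 3 depend on $d$ in an unspecified way. For periodic mechanisms the dependence can be made explicit.

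Fix $y$, let $\varphi(a,x)=x+a$, and suppose that $G(y|\cdot)$ has period one in each coordinate, with Fourier coefficients $c_\omega$. Define the average risk

$$R_n(\hat\theta)=\int_{[0,1]^d}\mathbb E_a(\hat\theta-F_a^*(y))^2\,da.$$

Translations are diagonal in the Fourier basis, so scalar balance conditions suffice. Put $\lambda(\omega)=3\sum_{j=1}^d\log(2+|\omega_j|)$, and let $\tilde w$ be the weights that minimize

$$\tilde J(w)=n\sum_iw_i^2+n\sup_{\omega\in\mathbb Z^d}\frac{|\nu_w(e_{2\omega})|^2}{\lambda(\omega)}.$$

Let $\tilde F^*(y)=\sum_i\tilde w_i\mathbb I\{Y_i\le y\}$, computed from all $n$ observations.

**Theorem 4.** *In this periodic setting, let Assumptions 1 and 2 hold. The constants $C,c>0$ below are absolute.*

*(i) With no smoothness condition,*

$$R_n(\tilde F^*(y))\le C\kappa^2\Big(\frac1n+\sum_{\omega\ne0}|c_\omega|^2\min\{1,\lambda(\omega)/n\}\Big).$$

*(ii) Let $0<\beta\le1$, and suppose that $|G(y|z)-G(y|z')|\le L|z-z'|^\beta$ whenever $z$ and $z'$ differ in one coordinate. Then*

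$$R_n(\tilde F^*(y))\le\frac{C\kappa^2\log(2+L)}\beta\cdot\frac dn.$$

*If $n<d$, $L\ge1$ and $\kappa\ge3/2$, every estimator has $R_n\ge c$ in some such model.*

*(iii) Fix $d$, $b>0$ and $\kappa\ge3/2$. Over the models with $\sum_{\omega\ne0}|c_\omega|^2\log^{2b}(2+|\omega|)\le1$, the minimax value of $R_n$ has exact order $n^{-\min\{2b,1\}}$, and $\tilde F^*(y)$ attains this order.*

By (ii), for fixed $\kappa\ge3/2$, $L\ge1$ and $\beta$, the sample size needed for a given small average risk is linear in $d$. By (iii), the parametric rate holds on the logarithmic scale exactly when $b\ge1/2$, in every dimension.

## 6 Conclusions

Under exogeneity, bounded covariates and a bounded density ratio, any positive Hölder smoothness of the mechanism permits efficient estimation of a counterfactual distribution at almost every member of every smooth family. For translations, under Assumption 3′ with $\beta<d/2$, the unavoidable exceptions have dimension exactly $d-2\beta$.

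These results leave the minimax lower bounds intact. They give no guarantee for a particular population whose design has adapted to the fine structure of the mechanism. We have also not determined whether Theorem 1(ii) holds uniformly in $y$ under Assumption 3 alone, or how far smoothness of the design reduces the exceptional set.

## A Proofs of Theorems and Propositions

The constant $C$ may change from line to line. We use two published results.

*Matrix Hoeffding inequality* (Tropp 2012, Theorem 1.3, applied to self-adjoint dilations). If $M_1,\dots,M_n$ are independent centred $d_1\times d_2$ matrices with $\|M_i\|\le R$, then

$$\Pr\Big(\Big\|\frac1n\sum_iM_i\Big\|\ge t\Big)\le(d_1+d_2)\,e^{-nt^2/(8R^2)}.\tag{A.1}$$

*Frostman's lemma* (Mattila 1995, Theorem 8.8). A Borel set of Hausdorff dimension greater than $s$ carries an $s$-dimensional measure. Conversely, a set of positive mass under such a measure has dimension at least $s$.

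### A.1 Proof of Proposition 2

We construct infeasible weights with a small value of $J$. Define the centred random measures

$$U=\frac1n\sum_i\big(r(X_i)\delta_{X_i}-\delta_{X_i^*}\big),\qquad V=\frac1n\sum_ir(X_i)\delta_{X_i}-P^*.$$

Partition $\mathcal X$ into $M^d$ cubes $Q$ of side $1/M$, where $M=\lfloor n^\gamma\rfloor$. The choice of $\gamma$ gives

$$M^dn^{-1/4}\le n^{-2\gamma}.\tag{A.2}$$

Call $Q$ heavy if $P^*(Q)\ge n^{-1/4}$. Set $u_Q=U(Q)/P^*(Q)$ for heavy cubes and $u_Q=0$ for the others. For $X_i\in Q$ put $v_i=r(X_i)(1-u_Q)/n$. With $\Pi f=\sum_{Q\text{ heavy}}1_Q\,P^*(1_Qf)/P^*(Q)$, we have

$$\nu_v(f)=U(f-\Pi f)-\sum_Qu_QV(1_Qf).\tag{A.3}$$

*Fine scales.* For $\ell=(3k)^{p+d+1}$, the set $\Phi_{p,k}$ has at most $e^{d\ell}$ elements. Each of its matrices has at most $e^\ell$ rows and columns in total. Also $\sum_{p,k}e^{-\ell}\le1$.

Adjoin the scalar function $Z=1$, with $\ell(1)=1$. By (A.1) with $R=4\kappa$ and a union bound, there are $C_0=C_0(d,\kappa)$ and an event $\Omega$ of probability at least $1-n^{-3}$ on which

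$$\max\big\{|U(Q)|,\ \|V(1_QZ)\|,\ \|U(Z-\Pi Z)\|\big\}\le C_0\sqrt{\ell(Z)(\log n)/n}\quad\text{for all }Q,Z.$$

On $\Omega$ we have $\max_Q|u_Q|\le C_0n^{-1/4}\sqrt{\log n}$, so $v\ge0$ for large $n$. Put $t=\sum_iv_i-1=\nu_v(1)$. By (A.2) and (A.3), on $\Omega$,

$$D(\nu_v)+|t|\le C\sqrt{(\log n)/n}.\tag{A.4}$$

*Coarse scales.* For scalar $f$,

$$\mathbb E|U(f)|^2\le4\kappa P^*(|f|^2)/n,\qquad \mathbb E|V(f)|^2\le\kappa P^*(|f|^2)/n.$$

Treating heavy and other cubes separately gives $P^*(|e_\omega-\Pi e_\omega|^2)\le C|\omega|^2M^{-2}+M^dn^{-1/4}$. Hence (A.3) and the Cauchy–Schwarz inequality yield

$$\mathbb E\,1_\Omega|\nu_v(e_\omega)|^2\le\frac Cn\Big(\frac{|\omega|^2}{M^2}+M^dn^{-1/4}+M^dn^{-1/2}\log n\Big)\le C(1+|\omega|)^2n^{-1-2\gamma}.$$

Summing over $\omega$,

$$\mathbb E\,1_\Omega S(\nu_v)^2\le Cn^{-1-2\gamma}.\tag{A.5}$$

*Part (i).* On $\Omega$, and for large $n$, take $w^\circ=v/(1+t)$. Then $\nu_{w^\circ}(f)=\nu_v(f)-t\sum_iw_i^\circ f(X_i)$, and $|t|\le S(\nu_v)$. So (A.4) and (A.5) also hold with $\nu_{w^\circ}$ in place of $\nu_v$. The two penalties therefore contribute $O(n^{-\gamma}+1/\log n)$ to $\mathbb E1_\Omega J(w^\circ)$. On $\Omega$ we also have

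$$n\sum_i(w_i^\circ)^2\le(1+o(1))\,\frac1n\sum_ir(X_i)^2.$$

Off $\Omega$, equal weights give $J\le Cn^2$, which contributes $O(1/n)$. Since $\hat w$ minimizes $J$, part (i) follows.

*Part (ii).* Given $\eta>0$, choose a real trigonometric polynomial $f$ of period 2 with $P((r-f)^2)\le\eta^2$. By (i), $\mathbb E|\nu_{\hat w}(f)|\le C_f\,\mathbb ES(\nu_{\hat w})\to0$. Since $P^*(f)=P(rf)$,

$$\mathbb E\frac1n\sum_i(n\hat w_i-f(X_i))^2=\mathbb E\,n\sum_i\hat w_i^2-2P(rf)+P(f^2)+o(1)\le\eta^2+o(1).$$

By the triangle inequality, the limit superior in (ii) is at most $4\eta^2$. $\square$

### A.2 Proof of Proposition 3

After rescaling the parameter, we may assume that the cube carrying $\mu$ is $[0,1]^p$. Let $\mathcal K$ be a closed cube that contains the unit neighbourhood of $\varphi([0,1]^p\times\mathcal X)$. Write $\nu=\nu_w$, and note that its total variation is at most 2.

**Lemma 1.** *Fix $\eta,q>0$ and constants $C_l$, $l\ge0$. For all large $j$ the following holds. Let $g_1,\dots,g_N$ be smooth functions on $\mathbb R^d$ whose derivatives of each order $l$ are bounded by $C_l2^{jl}$, and let $b_i(a)=\int g_i(\varphi(a,x))\,\nu(dx)$. Then*

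$$\int\sum_ib_i^2\,d\mu\le C2^{j(p-s+\eta)}D(\nu)^2\sup_{z\in\mathcal K}\sum_ig_i(z)^2+CN2^{-qj},$$

*where $C$ does not depend on $j$, $N$, $\nu$ or the functions $g_i$.*

*Proof. Step 1: approximating the family.* Multiply $\varphi$ by a smooth cutoff that equals one near $[0,1]^{p+d}$, and extend it with period 2. Truncate its Fourier series at degree $k$ and round the coefficients to multiples of $2^{-k}$. For large $k$ this gives $\phi_k\in\Phi_{p,k}$. Its $C^1$ distance from $\varphi$ on $[0,1]^{p+d}$ decays faster than every power of $k$. Let $T$ and $Z$ be its matrices. We claim that

$$\sup_x\|T(x)\|^2\le C2^{k(p-d)}.\tag{A.6}$$

Each row of $T(x)$ has at most one nonzero entry, so $\|T(x)\|^2$ is its largest column sum. Cover $[0,1]^{p+d}$ by finitely many boxes, on each of which some $d\times d$ submatrix of $\partial_a\varphi$ stays within $1/(4\|\Lambda^{-1}\|)$ of a constant invertible matrix $\Lambda$. This is possible by the rank condition and compactness. For large $k$, the same submatrix of $\partial_a\phi_k$ stays within $1/(2\|\Lambda^{-1}\|)$ of $\Lambda$. If $(a,x)$ and $(a',x)$ lie in the box and differ only in those $d$ coordinates, it follows that

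$$|\phi_k(a,x)-\phi_k(a',x)|\ge\frac{|a-a'|}{2\|\Lambda^{-1}\|}.$$

So for each of the $2^{k(p-d)}$ values of the other coordinates, only boundedly many grid points of the box are sent into one cube of side $2^{-k}$. This proves (A.6).

*Step 2: Lebesgue measure.* Let $\eta'=\eta/(2p+d+1)$ and $k=\lceil2^{\eta'j}\rceil$. Write $\epsilon_j$ for any deterministic sequence that is $O(2^{-q'j})$ for every $q'$.

Let $\mathbf g_i$ list the values of $g_i$ at the centres of the column cubes, with zero for centres outside $\mathcal K$. For $a\in[0,1)^p$, let $[a]$ be the grid point obtained by rounding down. For large $j$,

$$\big|b_i(a)-(\nu(T)\mathbf g_i)_{[a]}\big|\le C2^j\big(\|\phi_k-\varphi\|_\infty+2^{-k}\big)\le\epsilon_j.$$

By (A.6), $\|\nu(T)\|^2\le C2^{k(p-d)}\ell(Z)D(\nu)^2$. Also $\sum_i|\mathbf g_i|^2\le C2^{kd}\sup_{\mathcal K}\sum_ig_i^2$. Each row represents volume $2^{-kp}$, so the powers of $2^k$ cancel:

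$$\int_{[0,1]^p}\sum_ib_i^2\,da\le C2^{\eta'j(p+d+1)}D(\nu)^2\sup_{\mathcal K}\sum_ig_i^2+N\epsilon_j.\tag{A.7}$$

*Step 3: the measure $\mu$.* Divide $[0,1]^p$ into cubes $Q$ of side $\rho=1/\lceil2^{(1+\eta')j}\rceil$. Derivatives of $b_i$ of order $l$ are $O(2^{jl})$. On each $Q$, therefore, $b_i$ is within $O(2^{-\eta'jl})$ of a polynomial of degree less than $l$. Equivalence of norms on these polynomials gives

$$\sup_Qb_i^2\le C\rho^{-p}\int_Qb_i^2\,da+C2^{-2\eta'jl}.$$

Multiply by $\mu(Q)$ and sum, using $\mu(Q)\le C\rho^s$ in the first term. Since $\rho^{s-p}\le C2^{j(p-s)+\eta'jp}$, the lemma follows from (A.7) once $l$ is large enough. $\square$

We now prove the proposition. Since $J\ge1$ and $|B_w|\le1$, it suffices to consider large $n$.

Choose a smooth kernel $K$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $K_j=2^{jd}K(2^j\cdot)$ and $\Delta_jg=(K_{j+1}-K_j)*g$. If $0\le g\le1$, the derivatives of order $l$ of $K_j*g$ and of $\Delta_jg$ are bounded by $C_l2^{jl}$. By Assumption 3 and Taylor's theorem,

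$$|\Delta_jG(y|z)|\le C2^{-j\beta}\quad\text{for all }y\text{ and all }z\in\mathcal K.\tag{A.8}$$

Let $j_0$ be the largest integer with $2^{j_0}\le n^{\gamma^2}$. On $\mathcal K$ we have $G=K_{j_0}*G+\sum_{j\ge j_0}\Delta_jG$. Correspondingly, write $B_w=B^{\rm low}+\sum_{j\ge j_0}B_j$.

*Low frequencies.* Multiply $x\mapsto(K_{j_0}*G)(y|\varphi(a,x))$ by a smooth cutoff that equals one on $\mathcal X$, and extend it with period 2. The result $f$ has derivatives up to order $d+2$ bounded by $C2^{j_0(d+2)}\le Cn^{\gamma/4}$. Cauchy–Schwarz, applied to its Fourier series, gives $|\nu(f)|\le Cn^{\gamma/4}S(\nu)$. Hence

$$\sup_{y,a}nB^{\rm low}(y,a)^2\le Cn^{-\gamma/2}J(w).\tag{A.9}$$

*High frequencies at one $y$.* Lemma 1 with $N=1$ and (A.8) give

$$\int B_j(y,a)^2\,\mu(da)\le C2^{j(p-s+\eta-2\beta)}D(\nu)^2+C2^{-qj}.\tag{A.10}$$

*High frequencies, uniformly in $y$.* Let $H(y)$ be the average of $G(y|z)$ over $z$ in the unit neighbourhood of $\mathcal K$. Since $G$ is monotone in $y$,

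$$|B_j(y,a)-B_j(y',a)|\le C2^{jd}|H(y)-H(y')|.$$

Let $L=\lceil(q+d)j\rceil$ and divide $[0,1]$ into $2^L$ equal intervals. Choose one point from each nonempty preimage under $H$, and list the points as $y_1<\dots<y_N$, with $N\le2^L$. Then $\sup_y|B_j(y,a)|\le\max_i|B_j(y_i,a)|+C2^{-qj}$.

For each level $l=0,\dots,L$, group the intervals $(-\infty,y_1],(y_1,y_2],\dots,(y_{N-1},y_N]$ into consecutive blocks of $2^l$. Each $(-\infty,y_i]$ is a disjoint union of at most one block from each level. Writing $B_j(I,a)$ for the increment of $B_j$ over a block $I$,

$$\max_iB_j(y_i,a)^2\le(L+1)\sum_{l=0}^L\ \sum_{I\text{ of level }l}B_j(I,a)^2.$$

The blocks of one level are disjoint, so $\sum_I|\Delta_jG(I|z)|\le2\int|K|$. Under Assumption 3′ this sum is at most $C2^{-j\beta}$ on $\mathcal K$. To see this, collect the blocks with positive and with negative terms into two Borel sets, and apply the bound (A.8) to each set.

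In both cases each single term is at most $C2^{-j\beta}$, by (A.8). Therefore

$$\sup_{z\in\mathcal K}\sum_{I\text{ of level }l}(\Delta_jG(I|z))^2\le C2^{-jc},$$

where $c=\beta$ under Assumption 3 and $c=2\beta$ under Assumption 3′. Apply Lemma 1 to each level, with $2q+d+1$ in place of $q$. This gives

$$\int\sup_yB_j(y,a)^2\,\mu(da)\le Cj^22^{j(p-s+\eta-c)}D(\nu)^2+C2^{-qj}.\tag{A.11}$$

*Summation.* Take $c=2\beta$ for part (i). Set $\eta=(c-p+s)/2>0$ and $q=2/\gamma^2$. Sum the square roots of (A.10), or of (A.11), over $j\ge j_0$. By Minkowski's inequality, $n$ times the squared $L^2(\mu)$ norm of the high frequency part is at most

$$C2^{-j_0\eta/2}\,nD(\nu)^2+Cn2^{-qj_0}\le Cn^{-\gamma^2\eta/2}(\log n)^2J(w)+C/n.$$

Together with (A.9), this proves both parts. $\square$

### A.3 Proof of Theorem 1

For $n\in\mathcal N$,

$$\begin{aligned}\hat F^*(y)-F_a^*(y)={}&\sum_i\hat w_i\big(\mathbb I\{Y_i\le y\}-G_a(y|X_i)\big)\\&+\frac1n\sum_i\big(G_a(y|X_i^*)-F_a^*(y)\big)+B_{\hat w}(y,a).\end{aligned}\tag{A.12}$$

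*The exceptional set.* Let $h_n(a)=n\,\mathbb E\sup_yB_{\hat w}(y,a)^2$. The expectation is over the covariates, whose law does not involve $a$. The function $h_n$ is continuous, by Assumption 3. So

$$E=\{a\in A:h_n(a)\not\to0\text{ along }\mathcal N\}$$

is a Borel set.

Let $\beta\le d/2$, and put $c=\beta$ in case (i) and $c=2\beta$ in case (ii). Suppose that $\dim_HE>p-c$. Then for some $s>p-c$, the intersection of $E$ with some closed cube in $A$ carries an $s$-dimensional measure $\mu$. By Propositions 2(i) and 3(ii),

$$\int\sum_{n\in\mathcal N}h_n\,d\mu\le C\sum_{n\in\mathcal N}n^{-\delta}<\infty.$$

Thus $h_n\to0$ along $\mathcal N$ for $\mu$-almost every $a$, which contradicts $\mu(E)=1$. Hence $\dim_HE\le p-c$, and $E$ has Lebesgue measure zero. For a fixed $y$, omit the supremum from $h_n$ and use Proposition 3(i).

If $\beta>d/2$, fix $a$. The mechanism $G_a$ itself satisfies Assumption 3. Apply Proposition 3(i) to its translation family, with $\mu$ the point mass at zero and $s=0>d-2\beta$. This gives $n\sup_yB_w(y,a)^2\le Cn^{-\delta}J(w)$. So $h_n(a)\to0$, and $E$ is empty.

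*The expansion.* Given the covariates, the $Y_i$ are independent with distribution functions $G_a(\cdot|X_i)$. For coefficients $c_i$ that depend only on the covariates,

$$\mathbb E\sup_y\Big|\sum_ic_i\big(\mathbb I\{Y_i\le y\}-G_a(y|X_i)\big)\Big|^2\le16\,\mathbb E\sum_ic_i^2.\tag{A.13}$$

This follows by symmetrizing with independent signs, ordering the $Y_i$, and applying Doob's $L^2$ inequality to the partial sums.

Take $c_i=\hat w_i-r(X_i)/n$. By Proposition 2(ii), replacing $\hat w_i$ by $r(X_i)/n$ in the first term of (A.12) changes it by $o_p(n^{-1/2})$, uniformly in $y$. This proves (3.1) along $\mathcal N$ for $a\notin E$.

Each component of $\psi_a$ is a signed sum of bounded functions that are monotone and right-continuous in $y$. Such functions have nested subgraphs, so they form VC-subgraph classes. The class $\{\psi_a(y,\cdot)\}$ is therefore Donsker, and $\mathbb E\sup_y|\sum_{i\le N}\psi_a(y,W_i)|\le C\sqrt N$ (van der Vaart and Wellner 1996, Theorems 2.5.2, 2.6.7 and 2.14.1). Since $n'/n\to1$, the expansion extends from $\mathcal N$ to all $n$, and weak convergence follows.

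*Part (iv).* By (A.13) and Proposition 2(i), the first term of (A.12) has expected squared supremum at most $C/n$. The second is the conditional expectation, given the covariates, of the centred empirical distribution function of the $Y_i^*$. It obeys the same bound by Jensen's inequality. For the third, cover the support of $\mu$ by finitely many closed cubes in $A$, and use Proposition 3(ii) with $s=p$. Finally, $n/n'$ is bounded. $\square$

### A.4 Proof of Theorem 2

*A random model.* Choose a nonzero smooth function $\chi$, supported in $(0,1)^d$, with $|\chi|\le1$ and $\int\chi=0$. Put $v=\int\chi^2$. For $k\ge1$ define

$$h_k=(k+k_0)!,\qquad g_k=\lceil2\beta h_k/d+\sqrt{h_k}\rceil,\qquad u_k=h_k-g_k.$$

Since $2\beta<d$, we can choose $k_0$ so that $u_1\ge1$ and $u_{k+1}>h_k+k$ for all $k$.

Let $\tau_k$ and $\sigma_{k,c}$ be independent fair signs, where $c$ ranges over the $N_k=2^{dg_k}$ residue classes of $\mathbb Z^d$ modulo $2^{g_k}$. The function

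$$\xi_k(z)=\sum_{c\in\mathbb Z^d}\sigma_{k,c}\,\chi(2^{h_k}z-c)$$

has period $2^{-u_k}$ in each coordinate, and $\int_{\mathcal X}\xi_k^2=v$. With $b_k=2^{-k-2}$ and $t_k=b_k2^{-\beta h_k}$, set

$$g(z)=\frac12+\sum_kt_k\xi_k(z),\qquad f^*(x)=1+\sum_k\tau_kb_k\xi_k(x).$$

Let $X$ be uniform, let $X^*$ be independent of $X$ with density $f^*$, and let $m(z,\varepsilon)=\mathbb I\{\varepsilon>g(z)\}$ with $\varepsilon$ uniform on $[0,1]$.

We have $1/4\le g\le3/4$, and $f^*$ is continuous with values in $[3/4,5/4]$. Also $\|g\|_{C^\beta}\le C$, because $\|\xi_k\|_{C^\beta}\le C2^{\beta h_k}$. So every realization satisfies the assumptions. The target is

$$\theta(a)=F_a^*(0)=\int_{\mathcal X}g(x+a)f^*(x)\,dx.$$

*A measure on translations.* Let $\mu$ be the law of a point of $[0,1]^d$ constructed as follows. In each coordinate, the binary digits in positions $u_k+1,\dots,h_k+k$ are zero for every $k$. All other digits are independent and fair.

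If $u_k<l\le u_{k+1}$, the fraction of forced digits among the first $l$ is at most

$$\frac{h_{k-1}+k}{u_k}+\frac{g_k+k}{h_k+k}\longrightarrow\frac{2\beta}d.$$

A dyadic cube of side $2^{-l}$ therefore has mass at most $2^{-l(d-2\beta-o(1))}$. So $\mu$ is $s$-dimensional for every $s<d-2\beta$, and every set of positive $\mu$-measure has dimension at least $d-2\beta$.

*Separation.* Put $\delta_k=t_kb_k$ and $n_k=\lceil k^2\delta_k^{-2}\rceil$. Since $N_k\ge2^{2\beta h_k+d\sqrt{h_k}}$,

$$N_k\delta_k^2\to\infty,\qquad \frac{n_k^2t_k^2}{N_k}\le4k^4b_k^{-6}2^{-d\sqrt{h_k}}\to0.\tag{A.14}$$

Fix $k$ and a point $a$ with the prescribed zero digits. Condition on the signs of all levels other than $k$. Write $g=g_0+t_k\xi_k$ and $f^*=f_0+\tau_kb_k\xi_k$, and let $\theta_0=\int_{\mathcal X}g_0(x+a)f_0(x)\,dx$.

Each coordinate of $a$ is within $2^{-h_k-k}$ of a multiple of $2^{-u_k}$. Hence $\|\xi_k(\cdot+a)-\xi_k\|_\infty\le C2^{-k}$, and

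$$\theta(a)=\theta_0+\tau_k\delta_k\big(v+O(2^{-k})\big)+R.\tag{A.15}$$

Here $R$ collects the two cross terms. Given $\tau_k$, it is linear in the $N_k$ signs $\sigma_{k,c}$. Its coefficients are $O(1/N_k)$, because each class occupies volume $1/N_k$ in any translate of $\mathcal X$. So $\mathbb ER^2\le C/N_k=o(\delta_k^2)$.

*Indistinguishability.* Take $n=n_k$, fix $\tau_k$, and average over the signs $\sigma_c=\sigma_{k,c}$. By symmetry, the law of $(X_1^*,\dots,X_n^*)$ does not depend on $\tau_k$. Each factor of its likelihood involves a single sign. Given these observations, the signs therefore remain independent, and their means $\bar\sigma_c$ vanish for all but at most $n$ classes.

Let $P_0$ be the law of $(X,Y)$ with $g_0$ in place of $g$, and let $L_\sigma$ be the likelihood ratio of $(X,Y)$ with respect to $P_0$. Writing $\xi_\sigma$ for $\xi_k$ with signs $\sigma$,

$$\int L_\sigma L_{\sigma'}\,dP_0=1+t_k^2\int_{\mathcal X}\frac{\xi_\sigma\xi_{\sigma'}}{g_0(1-g_0)}(x+a)\,dx=1+\sum_c\zeta_c\sigma_c\sigma_c',$$

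where $0\le\zeta_c\le6t_k^2/N_k$.

Let $\sigma$ and $\sigma'$ be independent draws from the conditional law of the signs. Given the $X_i^*$, the likelihood ratio of the sample $(X_i,Y_i)_{i\le n}$ with respect to $P_0^n$ has second moment

$$\begin{aligned}\mathbb E\Big(1+\sum_c\zeta_c\sigma_c\sigma_c'\Big)^n&\le\prod_c\big(\cosh n\zeta_c+\bar\sigma_c^2\sinh n\zeta_c\big)\\&\le\exp\Big(\sum_c\frac{n^2\zeta_c^2}2+\sum_c\bar\sigma_c^2n\zeta_c\Big)\le\exp\Big(\frac{24n^2t_k^2}{N_k}\Big).\end{aligned}$$

This tends to one by (A.14). So the laws of the full sample given $\tau_k=1$ and given $\tau_k=-1$ are both within $o(1)$ of the same law in total variation. Every test of $\tau_k$ therefore errs with probability at least $1/2-o(1)$, uniformly in $a$ and in the signs of the other levels.

*Conclusion.* Apply this to the test $\operatorname{sign}(\hat\theta_{n_k}-\theta_0)$. For a realization $\vartheta$ of all the signs, let

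$$p_k(\vartheta,a)=\Pr\nolimits_{\vartheta,a}\big(|\hat\theta_{n_k}-\theta(a)|\ge v\delta_k/4\big).$$

By (A.15), the average of $p_k$ over $\vartheta$ and over $a\sim\mu$ is at least $1/2-o(1)$. By the reverse Fatou lemma, the average of $\limsup_kp_k$ is at least $1/2$. Hence, for some $\vartheta$, the set $\{a:\limsup_kp_k(\vartheta,a)\ge1/4\}$ has positive $\mu$-measure. Since $\sqrt{n_k}\,\delta_k\ge k$, the normalized error is not bounded in probability at any point of this set. $\square$

### A.5 Proof of Theorem 3

Let $\sigma_i=\pm1$ be the coins. Given the coins, each group is an i.i.d. sample, and its size is $n/2+O_p(\sqrt n)$. Theorem 1 therefore gives, uniformly in $y$,

$$\sqrt n(\hat{\mathbf F}^\pm-\mathbf F_a)=\frac1{\sqrt n}\sum_i(1\pm\sigma_i)\psi_a(\cdot,W_i)+o_p(1).$$

Each of these two processes converges weakly to $\sqrt2\,\mathbb F_a$.

Extend $\Gamma'$ to a bounded linear map on $\ell^\infty(\mathbb R)^2$, by applying the Hahn–Banach theorem to each coordinate. The functional delta method (van der Vaart 2000, Theorem 20.8) gives the first claim, and also

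$$\frac{\sqrt n}2\big(\Gamma(\hat{\mathbf F}^+)-\Gamma(\hat{\mathbf F}^-)\big)=\Gamma'\Big(\frac1{\sqrt n}\sum_i\sigma_i\psi_a(\cdot,W_i)\Big)+o_p(1).$$

For a Donsker class, the process in parentheses converges to $\mathbb F_a$ conditionally on the data, in probability (van der Vaart and Wellner 1996, Theorem 2.9.6). The remainder is conditionally negligible by Markov's inequality. $\square$

### A.6 Proof of Proposition 4

For (i), note that $\mathbb E|\psi_{a1}(y,W)-\psi_{a1}(y',W)|^2\le C|F_a^*(y)-F_a^*(y')|$, and likewise for $\psi_{a2}$ and $F_a$. So the components of $\mathbb F_a$ have continuous paths on the relevant intervals. The quantile map is Hadamard differentiable tangentially to such functions (van der Vaart 2000, Lemma 21.4).

For (ii), the Gini coefficient equals $\int_0^{\bar y}F(1-F)\big/\int_0^{\bar y}(1-F)$. This is Fréchet differentiable in the supremum norm when the denominator is positive.

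For (iii), $\mathcal D_j$ is bounded and linear. By Theorem 3, the critical value converges in probability to the $1-\alpha$ quantile of $\sup\mathcal D_j(\mathbb F_{a1}-\mathbb F_{a2})$. Under dominance, the statistic is at most $\sqrt n\sup\mathcal D_j\big((\hat F^*-\hat F)-(F_a^*-F_a)\big)$, which converges in law to this supremum. Otherwise the statistic diverges. $\square$

### A.7 Proof of Theorem 4

*Part (i).* Let $w_i^\circ=r(X_i)/\sum_lr(X_l)$, with equal weights if the denominator vanishes. If $n^{-1}\sum_lr(X_l)\ge1/2$, then $n\sum_i(w_i^\circ)^2\le2\kappa$. The complementary event has probability at most $4\kappa/n$ by Chebyshev's inequality. So $\mathbb E\,n\sum_i(w_i^\circ)^2\le6\kappa$.

With $U$ as in Section A.1, $|\nu_{w^\circ}(e_{2\omega})|\le|U(e_{2\omega})|+|U(1)|$. Note that $\lambda\ge1$ and $\sum_\omega e^{-\lambda(\omega)}\le1$. Hoeffding's inequality, applied to real and imaginary parts, gives for $u\ge0$

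$$\Pr\Big(\sup_\omega\frac{n|U(e_{2\omega})|^2}{\lambda(\omega)}>16\kappa^2(1+u)\Big)\le4\sum_\omega e^{-(1+u)\lambda(\omega)}\le4e^{-u}.$$

Also $n\,\mathbb EU(1)^2\le\kappa$. Hence $\mathbb E\tilde J(\tilde w)\le\mathbb E\tilde J(w^\circ)\le C\kappa^2$.

In the decomposition (A.12) for $\tilde w$, the first two terms thus have mean square at most $C\kappa^2/n$. For the third, Parseval's identity gives

$$\int_{[0,1]^d}B_{\tilde w}(y,a)^2\,da=\sum_{\omega\ne0}|c_\omega|^2|\nu_{\tilde w}(e_{2\omega})|^2\le\sum_{\omega\ne0}|c_\omega|^2\min\{4,\tilde J(\tilde w)\lambda(\omega)/n\}.$$

Taking expectations proves (i).

*Upper bounds in (ii) and (iii).* Under the condition in (ii), $\sum_\omega4\sin^2(\pi\omega_jh)|c_\omega|^2\le L^2h^{2\beta}$ for each $j$ and $h>0$. Averaging over $h\in[0,2^{-l}]$ gives

$$\sum_{|\omega_j|\ge2^l}|c_\omega|^2\le\min\{1,L^24^{-\beta l}\}.$$

Summing over $l\ge0$ yields $\sum_\omega|c_\omega|^2\log(2+|\omega_j|)\le C\log(2+L)/\beta$. Now sum over $j$ and use (i).

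For (iii), use (i) and the bound $\min\{1,\lambda(\omega)/n\}\le3d\,n^{-\min\{2b,1\}}\log^{2b}(2+|\omega|)$, which holds for $\omega\ne0$.

*Lower bounds.* Let $\mathcal W$ be a finite set of at least $2^n$ nonzero vectors with nonnegative integer entries, and let $0<t\le1/8$. For $\omega\in\mathcal W$, let $Y\in\{y,y+1\}$, let $X$ be uniform, and let $X^*$ be independent of $X$ with density $f^*$, where

$$G(y|z)=\tfrac12+t\cos(2\pi\omega\cdot z),\qquad f^*(x)=1+\tfrac12\cos(2\pi\omega\cdot x).$$

Draw $\omega$ and $a$ uniformly and independently. The phase $u=\omega\cdot a\bmod1$ is uniform and independent of $\omega$, and $F_a^*(y)=\frac12+\frac t4\cos2\pi u$.

Fix $u$, and take likelihood ratios with respect to the model with $G(y|\cdot)=1/2$ and $f^*=1$. For one observation, the ratios for $\omega\ne\omega'$ have inner product one. Each has squared norm $(1+2t^2)\cdot9/8\le5/4$. The $\chi^2$ divergence of the mixture over $\omega$ from the reference law is therefore at most $((5/4)^n-1)/2^n\le1/4$.

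Consequently the laws of the sample given $u$ and given $u+1/2$ are within $1/2$ in total variation. Their targets differ by $\frac t2|\cos2\pi u|$. The two-point bound, integrated over $u$, shows that every estimator has $R_n\ge c't^2$ for some $\omega\in\mathcal W$, with $c'>0$ absolute.

For (ii), take $\mathcal W=\{0,1\}^d\setminus\{0\}$ and $t=1/8$. For (iii), take $\mathcal W=\{(j,0,\dots,0):1\le j\le2^n\}$ and let $t$ be a small multiple of $n^{-b}$, which gives the order $n^{-2b}$. The order $1/n$ is already necessary when $G(y|\cdot)$ is an unknown constant. $\square$
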